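# The Limit of Smoothing for Tensor PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Homotopy methods attack a nonconvex problem through smoothed versions of its objective. Anandkumar, Deng, Ge and Mobahi showed that isotropic Gaussian smoothing solves order-3 tensor PCA when the signal strength satisfies $\tau\ge Cn^{3/4}\log n$. We determine how far smoothing can go. Write $\tau=\alpha n^{3/4}$, and let an algorithm adaptively request values, gradients and Hessians of the objective smoothed by any kernels. We prove a sharp threshold at
$$\alpha_*=2^{-1/4}3^{-7/8}=0.3215\ldots$$
Above it, a constant number of queries and linear time suffice, using Gaussian kernels built from resolvents of the Hessian. Below it, $\Theta(n^2/\tau^2)$ queries are necessary and sufficient, and the lower bound allows unlimited computation. For isotropic kernels the threshold is exactly $6^{-1/2}=0.4082\ldots$, so adapting the shape of the kernel strictly helps.

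## 1 Introduction

Smoothing is one of the few general techniques for optimizing rough nonconvex functions. Its known guarantees concern a particular kernel, schedule and local search. When such a method fails, it is unclear whether better choices would have succeeded. In this paper we settle this question for tensor PCA, including the leading constant.

### 1.1 Smoothing Methods

The homotopy method convolves the objective with a Gaussian kernel and tracks a maximizer as the kernel shrinks. Anandkumar, Deng, Ge and Mobahi [1] showed that for tensor PCA it is enough to visit the two ends of this path. They initialize at the maximizer under infinite smoothing and then take $O(\log\log n)$ power steps. Related methods average gradients over replicas [7] or average a Langevin trajectory [8, 9].

We allow much more freedom. At each step the algorithm picks any point and any kernel, and learns the value, gradient and Hessian of the smoothed objective there. It may perform any computation between steps.

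### 1.2 Tensor PCA

In the model of Montanari and Richard [2], the input is $\tau v^{\otimes3}$ plus an $n\times n\times n$ array of independent standard Gaussians, and the goal is to find the unit vector $v$. Exhaustive search works when $\tau\gg\sqrt n$. Known efficient algorithms need $\tau$ of order $n^{3/4}$ [3, 4].

Polynomial-time algorithms have no sharp constant at this scale. Every $\alpha>0$ can be handled in time $n^{C(\alpha)}$ ([10]; see also [11]). A sharp constant can therefore only belong to a class of methods. Table 1 compares the known ones.

| Method | Condition on $\alpha=\tau/n^{3/4}$ |
|---|---|
| **Adapted kernels (this paper; optimal for all kernels)** | $\alpha>0.3215\ldots$ |
| **Isotropic kernels (this paper; optimal for such kernels)** | $\alpha>0.4082\ldots$ |
| Homotopy initialization and power method [1] | $\alpha\ge C\log n$ |
| Averaged Langevin dynamics [8, 9] | $\alpha\ge C$ |
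| Unfolding or partial trace of the raw array [5] | $\alpha>1$ |
| Unfolding after symmetrization (conjectured in [6]) | $\alpha>18^{-1/4}=0.485\ldots$ |

*Table 1: Recovery conditions in our normalization. The first two algorithms run in time $O(n^3)$.*

Unconditional lower bounds are known for statistical queries and for bounded memory [12]. The closest result is due to Khoury [9]. He shows that $\Theta(n^4/\tau^4)$ adaptive contractions $T(x,y,\cdot)$ are necessary and sufficient when $Cn^{3/4}\le\tau\ll n/\sqrt{\log n}$, and his lower bound holds for every fixed $\alpha>0$. At $\tau\asymp n^{3/4}$ this is $\Theta(n)$ contractions, the cost of a bounded number of Hessians, and the bound has the same order for all $\alpha$. Our lower bound allows $o(\sqrt n)$ full Hessians and locates the constant at which they stop being enough.

### 1.3 Contributions

**Theorem 1.1 (informal).** *If $\alpha>\alpha_*$, then $O(1)$ Gaussian smoothing queries and $O(n^3)$ time recover $v$. If $\alpha>6^{-1/2}$, isotropic kernels suffice.*

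Our main result is that neither constant can be improved.

**Theorem 1.2 (informal).** *If $\sqrt n\ll\tau\le(\alpha_*-\varepsilon)n^{3/4}$, then recovery takes $\Theta(n^2/\tau^2)$ smoothing queries, whatever the kernels. For isotropic kernels this holds up to $\tau=(6^{-1/2}-\varepsilon)n^{3/4}$.*

The number of queries thus jumps from a constant to order $\sqrt n$. For fixed $\alpha$ below the threshold, we also find the best correlation attainable with $o(\sqrt n)$ queries, up to a factor $1+o(1)$.

Several ingredients are borrowed. Noise injection for tensor PCA comes from [1], although we overwrite only a bounded number of coordinates and so lose nothing in the constant. Gaussian conditioning along an iteration is the method of Bolthausen [14]. Our isotropic recursion is what the state evolution of [2] gives formally when the partial trace is used as side information. The Gaussian approximation with resolvent covariance is classical for spherical spin glasses [15], and Brownian observation processes are familiar from stochastic localization [21]. Change of measure for adaptive queries follows [13]. Khoury [9] also absorbs the quadratic part of the likelihood into a Gaussian covariance and stops at a first crossing.

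## 2 Preliminaries

### 2.1 Tensors and Polynomials

Let $\mathrm{Sym}^p(E)$ be the symmetric tensors of order $p$ on a Euclidean space $E$. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, $P_{\mathcal V}$ for orthogonal projection, and $x^p=x^{\otimes p}$. For a symmetric matrix $M$, let $M\cdot x$ be the symmetrization of $M\otimes x$. Products of subspaces denote spans. We have
$$\langle M\cdot x,M'\cdot x'\rangle=\tfrac13\langle M,M'\rangle\langle x,x'\rangle+\tfrac23\langle Mx',M'x\rangle.\tag{1}$$
For a symmetric tensor $T$, the vector $T[M]$ and the matrix $T[x]$ are defined by $\langle T[M],x\rangle=\langle T[x],M\rangle=\langle T,M\cdot x\rangle$. We call $T[x]$ a *slice*.

### 2.2 The Objective Function and Its Smoothing

The objective in [1] is the cubic form of the input, which depends only on its symmetric part. We therefore take
$$f(x)=\langle T,x^3\rangle,\qquad T=\tau v^3+W,$$
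where $W$ is standard Gaussian in $\mathrm{Sym}^3(\mathbb R^n)$. Algorithms know $\tau$. Put
$$\kappa=\frac{18\tau^4}{n^3}=18\alpha^4,\qquad J=\frac{n^2}{6\tau^2},\qquad\text{so that }J^2=\frac n{2\kappa}.$$

**Definition 1 (Smoothing Query).** A query consists of a point $x$ and a probability measure $\nu$ with finite third moments. The answer is the value, gradient and Hessian at $x$ of $g_\nu(x)=\mathbb E_{y\sim\nu}f(x+y)$. The query is *isotropic* if $\nu$ is orthogonally invariant.

Expanding the cubic gives the following.

**Lemma 1 (Smoothed Objective).** *The answers are $\langle T,\mathbb E(x+y)^3\rangle$, $3T[\mathbb E(x+y)^2]$ and $6T[\mathbb E(x+y)]$. If $\nu$ is isotropic with covariance $s^2I$, then $g_\nu(x)=f(x)+3s^2\langle T[I],x\rangle$.*

So one slice and $n+1$ linear measurements of $T$ answer any query. One slice and the vector $T[I]$ answer an isotropic query. Conversely, two Gaussian queries at $x=0$ give any $T[M]$, since $M$ is a difference of two covariance matrices.

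### 2.3 Probabilistic Tools

An event is *rare* if its probability is at most $e^{-c\sqrt n}$ for some $c>0$ and all large $n$. We write $Z\approx z$ if $\{|Z-z|>\eta\}$ is rare for every fixed $\eta>0$.

By [16], with probability $1-e^{-\Omega(n)}$,
$$|\langle W,x\otimes y\otimes z\rangle|\le C\sqrt n\quad\text{for all unit }x,y,z.\tag{2}$$
Hence, if $\tau\gg\sqrt n$ and a unit vector $y$ has $\langle y,v\rangle^2=\Omega(1)$, then $T[y^2]/|T[y^2]|$ has correlation $1-o(1)$ with $v$.

Let $B_\ell$ be Brownian motion in $\mathrm{Sym}^2(\mathbb R^d)$, scaled so that $\sqrt{d/2}\,B_1$ is standard Gaussian. For a unit vector $w$, set
$$X_\ell=\ell w^2+B_\ell,\qquad R(\ell)=\big((1+\ell)I-X_\ell\big)^{-1}.\tag{3}$$

**Lemma 2 (Resolvents).** *Fix $0\le\ell\le\ell'<1$ and $\eta>0$. With probability $1-e^{-\Omega(d)}$:*

1. $\frac15I\preceq R(\ell)\preceq3(1-\sqrt\ell)^{-2}I$;
2. *both $\frac1d\operatorname{tr}R(\ell)R(\ell')$ and $w^\top R(\ell)w$ are within $\eta$ of $(1-\ell)^{-1}$;*
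3. $|\log\det R(\ell)+\ell d/2|\le\eta\sqrt d$.

**Lemma 3 (Change of Measure).** *Let $\mathbb P,\mathbb Q$ be laws of a finite sequence $Z_0,Z_1,\dots$ that agree on $Z_0$ and have conditional laws $p_s,q_s$ at step $s\ge1$. Put $r_s=\log\int p_s^2/q_s\in[0,\infty]$ and $\mathcal R=\sum_sr_s$. For every event $\mathcal A$ and every $\rho>0$,*
$$\mathbb P(\mathcal A,\ \mathcal R\le\rho)^2\le e^\rho\,\mathbb Q(\mathcal A),\qquad \mathbb P(\mathcal A\text{ or }\mathcal R>\rho)^2\le e^\rho\,\mathbb Q(\mathcal A\text{ or }\mathcal R>\rho).$$

For $p_s=\mathcal N(a+\delta,\Sigma)$ and $q_s=\mathcal N(a,I)$, Gaussian integration gives $r_s=|\delta|^2$ if $\Sigma=I$, and
$$r_s\le2|\delta|^2+|\Sigma-I|^2\quad\text{if }\|\Sigma-I\|\le\tfrac12.\tag{4}$$
Lemmas 2 and 3 are proved in Appendix A.1.

## 3 Tensor PCA by Adapted Smoothing

We treat two versions together. In the *adapted* version, $\sigma(\ell)=(1-\ell)^{-1}$ and $\kappa_c=3^{-3/2}$. In the *isotropic* version, $\sigma(\ell)=1$ and $\kappa_c=1/2$. These values of $\kappa_c$ correspond to $\alpha_*$ and $6^{-1/2}$. As long as $\ell_j<1$, define
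$$\ell_0=0,\qquad \ell_{j+1}=\tfrac12\ell_j^2+\kappa\,\sigma(\ell_j).\tag{5}$$
Let $\beta_0=1$ and $\beta_j=\sigma(\ell_j)-\sigma(\ell_{j-1})$.

With $y=1-\ell$, the fixed point equation is $2\kappa=y(1-y^2)$ in the adapted version and $2\kappa=1-y^2$ in the isotropic one. If $\kappa>\kappa_c$, the sequence reaches $[1,\infty)$ in finitely many steps. If $\kappa<\kappa_c$, it increases strictly to the smallest fixed point $\ell_*<1$. In the adapted version this fixed point has $y^2>1/3$, so
$$\frac{\kappa}{(1-\ell_*)^3}=\frac{1-y^2}{2y^2}<1.\tag{6}$$

The algorithm builds orthonormal vectors $x_1,x_2,\dots$. Let $E_j=\{x_1,\dots,x_j\}^\perp$, let $\Pi_j$ project onto $E_j$, and put
$$m_j=\sum_{i\le j}\sqrt{(\ell_i-\ell_{i-1})J/n}\;x_i,\qquad m_0=m_{-1}=0.$$

> **Algorithm 1: Adapted Smoothing** (any fixed $k$ with $\ell_{k-1}<1$)
>
> Set $\tilde T=T$. For $j=0,\dots,k$:
> 1. Let $V_j=\operatorname{span}\{\Pi_jR_i\Pi_j:i<j\}$. If $j\ge1$, query $T[x_j]$ and overwrite the component of $\tilde T$ in $V_j\cdot x_j$ by a fresh standard Gaussian.
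> 2. Set $H_j=\frac{6\tau}n\Pi_j\tilde T[m_j]\Pi_j$. If $j=k$, return $m_k$ and $H_k$.
> 3. Set $R_j=((1+\ell_j)I-H_j)^{-1}$ on $E_j$. Let $D_j$ be the component of $R_j$ orthogonal to $V_j$, scaled so that $|D_j|=1$. Query $u_j=\sqrt3\,\Pi_jT[D_j]$.
> 4. Set $z_j=\Pi_j\tilde T[m_j^2-m_{j-1}^2]+\sqrt{\beta_j/(3n)}\,u_j$ and $x_{j+1}=z_j/|z_j|$.
>
> In the isotropic version, take $R_j=\Pi_j$ and omit $D_j,u_j$ for $j\ge1$.

Undefined operations occur only on rare events and may be completed arbitrarily.

**Theorem 3.1.** *Fix $\kappa>0$ and let $v$ be any unit vector. In either version:*

1. *If $\kappa>\kappa_c$, then $O(1)$ Gaussian smoothing queries and $O(n^3)$ arithmetic operations give a unit vector $\hat v$ with $\langle\hat v,v\rangle\to1$ in probability. In the isotropic version the queries are isotropic.*
2. *If $\kappa<\kappa_c$, then $\frac nJ\langle m_k/|m_k|,v\rangle^2\approx\ell_k$ for each fixed $k\ge1$.*

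The vector $x_1$ is the homotopy initialization of [1]. Given the Hessian $H_j$, the unknown part of $v$ resembles a Gaussian with covariance $R_j/n$. Smoothing with that covariance, in place of $I/n$, extracts more signal, and this accounts for the factor $\sigma(\ell_j)$ in (5).

### 3.1 Noise Injection Procedure

Step 1 removes the few coordinates of the new slice that were used to choose $x_j$. We now make precise the independence that this provides.

The spaces $\mathcal S_j=\mathrm{Sym}^2(E_{j-1})\cdot x_j$, for $j\le k$, are mutually orthogonal and sum to $\mathrm{Sym}^3(E_k)^\perp$. The *record* consists of the vectors $u_j$ and the components of $\tilde T$ in these spaces. The run is a function of its record.

In the *ideal experiment*, the components in $\mathcal S_j$ are read from a tensor $T'=\tau v^3+W'$ without overwriting, and
$$u_j=c_j\Pi_jv+g_j,\qquad c_j=\tau\sqrt{3\beta_j/n},$$
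where $g_j$ is a fresh standard Gaussian in $E_j$. The *vector record* at round $j$ consists of the $u_i$ with $i<j$ and the component of $T'$ in $\mathcal Z_j=\mathrm{Sym}^2(E_j^\perp)\cdot\mathbb R^n$.

**Lemma 4 (Ideal Experiment).** *Fix $\kappa>0$. In the ideal experiment, for $1\le j\le k$:*

1. $\sqrt{n/J}\,\langle x_j,v\rangle\approx\sqrt{\ell_j-\ell_{j-1}}$.
2. *Given $v$ and the vector record at round $j$, the matrices $\sqrt3\,\Pi_jW'[x_i]\Pi_j$, $i\le j$, are independent standard Gaussians in $\mathrm{Sym}^2(E_j)$. They can be coupled with the process (3) on $E_j$, with $w=\Pi_jv/|\Pi_jv|$, so that $\|\Pi_jH_i\Pi_j-X_{\ell_i}\|\approx0$ for all $i\le j$.*

**Lemma 5 (Noise Injection).** *Fix $\kappa>0$. An event determined by $v$ and the record that is rare in the ideal experiment is rare in the real one. Outside a rare event, the real record measures $T$ exactly on the subspace $\mathrm{Sym}^3(E_k)^\perp\oplus V_k\cdot E_k$.*

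These lemmas and Theorem 3.1 are proved in Appendix A.2.

## 4 Characterizing the Limit of Smoothing

We now show that no algorithm with $o(J)$ queries passes the fixed point at which Algorithm 1 stalls.

**Theorem 4.1.** *Let $v$ be uniform on the sphere. Let a randomized adaptive algorithm query $N=o(J)$ slices, make $q=o(nJ)$ arbitrary linear measurements of $T$, and output a unit vector $\hat v$. For every $\varepsilon>0$,*
$$\Pr\big[\langle\hat v,v\rangle^2>(\ell_*+\varepsilon)J/n\big]\to0$$
*in each of the following cases:*

- *(a) $\kappa<3^{-3/2}$ is fixed, and $\ell_*$ is the adapted fixed point.*
- *(b) $\kappa<1/2$ is fixed, the only linear measurements are the entries of $T[I]$, and $\ell_*$ is the isotropic fixed point.*
- *(c) $\sqrt n\ll\tau\ll n^{3/4}$, and $\ell_*=0$.*

In all three cases $J/n\to0$. In (a) and (b), Theorem 3.1 shows that $\ell_*$ cannot be lowered.

The proof gives the algorithm many rounds of Algorithm 1 for free. Suppose it then finds new directions with total squared correlation $\Delta J/n$. Their slices advance the process (3) by time at most $\Delta$. This changes the resolvent by squared norm about $n\Delta/(1-\ell_*)^2$. To first order, new linear measurements are useful only through this change. The squared correlation that they yield is at most about
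$$\frac{\kappa}{(1-\ell_*)^3}\cdot\frac{\Delta J}n.$$
By (6), this is less than the amount we started from, so the level $\Delta J/n$ should never be reached. Appendix A.3 turns this outline into a proof. The next lemma controls the terms beyond first order.

**Lemma 6 (Centered Polynomials).** *Let $\xi\sim\mathcal N(\mu,K)$ in $\mathbb R^d$, with $K\preceq\Lambda I$, $|\mu|^2\le t$ and $2\le t\le d$. Let $\mathcal V\subset\mathrm{Sym}^2(\mathbb R^d)$ and $\mathcal E\subset\mathrm{Sym}^3(\mathbb R^d)$ have dimension at most $q$. For some $C=C(\Lambda)$, each of the following fails with probability at most $e^{-t}$:*
$$|P_{\mathcal V}(\xi^2-K)|^2\le C(q+td),\qquad |P_{\mathcal E}(\xi^3-3K\cdot\xi)|^2\le Ct(q+td).$$

The number of slices in Theorem 4.1 is also optimal.

**Theorem 4.2.** *Suppose $\sqrt n\ll\tau\le(\alpha_*-\varepsilon)n^{3/4}$. The number of smoothing queries needed to achieve $\langle\hat v,v\rangle\ge0.8$ with probability $1/2$ is $\Theta(n^2/\tau^2)$. For isotropic queries the same holds with $6^{-1/2}$ in place of $\alpha_*$.*

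The upper bound here uses exhaustive search. It shows that a lower bound against more queries would have to restrict computation.

## A Omitted Proofs

We use Gaussian conditioning throughout: after adaptive linear measurements of a standard Gaussian, its component orthogonal to the measured space is still standard Gaussian.

### A.1 Omitted Proofs in Section 2

**Proof of Lemma 2.** We first find limits in probability. Let $R^0(\ell)=((1+\ell)I-B_\ell)^{-1}$. The spectrum of $B_\ell$ converges to $[-2\sqrt\ell,2\sqrt\ell]$. The orthonormal polynomials $U_p$ of the semicircle law satisfy
$$(1+\ell-\sqrt\ell\,x)^{-1}=\sum_{p\ge0}\ell^{p/2}U_p(x).$$
Hence $\frac1d\operatorname{tr}R^0\to1$ and $\frac1d\operatorname{tr}(R^0)^2\to(1-\ell)^{-1}$. By rotation invariance, $w^\top R^0w$ and $|R^0w|^2$ have the same respective limits. The formula
$$R=R^0+\frac{\ell\,(R^0w)(R^0w)^\top}{1-\ell\,w^\top R^0w}$$
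gives item 1 with room to spare, and also the limit of $w^\top Rw$. It shows that the spike changes the traces and the log determinant by $O(1)$.

For two times, we use asymptotic freeness and subordination [17]. They state that for $z>2\sqrt{\ell'}$, in limiting normalized traces against functions of $B_\ell$, the matrix $(z-B_{\ell'})^{-1}$ may be replaced by $(z-(\ell'-\ell)\mathsf g(z)-B_\ell)^{-1}$. Here $\mathsf g(z)=\lim\frac1d\operatorname{tr}(z-B_{\ell'})^{-1}$. Since $\mathsf g(1+\ell')=1$, this replaces $R^0(\ell')$ by $R^0(\ell)$, which gives item 2.

The semicircle integral of $\log(1+\ell-\sqrt\ell x)$ is $\ell/2$. For a function analytic near the limiting spectrum, the linear statistic differs from $d$ times its integral by a tight random variable [18]. This gives item 3.

Finally, the extreme eigenvalues of $X_\ell$ are Lipschitz in Frobenius norm. On the convex set where item 1 holds at both times, the quantities in item 2 and $d^{-1/2}\log\det R$ are $O(1)$-Lipschitz in $(X_\ell,X_{\ell'})$. Extend them to Lipschitz functions everywhere. The entries have variance $O(1/d)$, so Gaussian concentration gives the stated probability. ∎

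**Proof of Lemma 3.** Each $r_s$ is determined before step $s$. Let $\mathbb P'$ use $p_s$ while $r_1+\dots+r_s\le\rho$, and $q_s$ afterwards. Then $\mathbb P'$ agrees with $\mathbb P$ on $\{\mathcal R\le\rho\}$. The squared likelihood ratio of $\mathbb P'$ to $\mathbb Q$, divided by the exponential of the sum of the $r_s$ used, is a $\mathbb Q$-martingale of mean one. So $\mathbb E_{\mathbb Q}(d\mathbb P'/d\mathbb Q)^2\le e^\rho$. Both claims follow from Cauchy–Schwarz. For the second, the complement of the event lies in $\{\mathcal R\le\rho\}$, so $\mathbb P$ and $\mathbb P'$ give it the same probability. ∎

### A.2 Omitted Proofs in Section 3

**Proof of Lemma 4.** In the ideal experiment, $x_{j+1}$ depends only on $u_j$ and the vector record at round $j$. We expose only these. Put $M=m_j^2-m_{j-1}^2$ and $\ell_{-1}=0$, so that $n|M|^2=(\ell_j^2-\ell_{j-1}^2)/(2\kappa)$. The space $M\cdot E_j$ is orthogonal to $\mathcal Z_{j-1}$. By (1) and (5),
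$$z_j=\tau\big(\langle M,v^2\rangle+\beta_j/n\big)\Pi_jv+\sqrt{\psi/3}\;g,\qquad \psi=|M|^2+\frac{\beta_j}n=\frac{\ell_{j+1}-\ell_j}{\kappa n},$$
where $g$ is a fresh standard Gaussian in $E_j$.

By induction, $n\langle M,v^2\rangle\approx n|M|^2$ and $|\Pi_jv|\approx1$. Also $|g|/\sqrt n\approx1$ and $n^{-1/4}\langle g,v\rangle\approx0$. Therefore
$$\sqrt{n/J}\,\langle x_{j+1},v\rangle\approx\sqrt{3\tau^2\psi/J}=\sqrt{\ell_{j+1}-\ell_j}.$$

The spaces $\mathrm{Sym}^2(E_j)\cdot x_i$, $i\le j$, are orthogonal to each other and to $\mathcal Z_j$. This gives the independence in item 2. In $\Pi_jH_j\Pi_j$, the $i$th standard Gaussian matrix has coefficient $\sqrt{2(\ell_i-\ell_{i-1})/n}$. The signal in $\Pi_jH_i\Pi_j$ is $\frac nJ\langle m_i,v\rangle(\Pi_jv)^2$, and $\frac nJ\langle m_i,v\rangle\approx\ell_i$. This gives the coupling. ∎

**Proof of Lemma 5.** The estimates below hold outside rare events of the ideal experiment.

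*The matrices $D_j$.* Consider the adapted version, and let $i\le j$ with $i<k$. By the Schur complement formula, $\Pi_jR_i\Pi_j$ differs from the corresponding resolvent of $\Pi_jH_i\Pi_j$ by a matrix of bounded rank and norm. Lemmas 2 and 4, with $|v-\Pi_jv|\approx0$, give
$$\tfrac1n\langle\Pi_jR_i\Pi_j,\Pi_jR_{i'}\Pi_j\rangle\approx\sigma(\ell_{\min(i,i')}),\qquad\langle\Pi_jR_i\Pi_j,v^2\rangle\approx\sigma(\ell_i).$$
The limiting Gram matrix is nonsingular because every $\beta_i$ is positive. Thus unit elements of $V_j$ have operator norm $O(n^{-1/2})$. Solving for the projection onto $V_j$ gives
$$\big\|\sqrt{n\beta_j}\,D_j-(R_j-\Pi_jR_{j-1}\Pi_j)\big\|\approx0,$$
where $R_{-1}=0$. Consequently
$$\|D_j\|=O(n^{-1/2}),\qquad\sqrt n\,\langle D_j,v^2\rangle\approx\sqrt{\beta_j}.\tag{7}$$
In the isotropic version, (7) and the bound for $V_j$ are immediate.

*Near orthogonality.* The record has three kinds of blocks:

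- the components of $T$ in $\mathcal Y_j=\mathcal S_j\ominus V_j\cdot x_j$;
- the vectors $u_j=A_j^*T$, where $A_je=\sqrt3D_j\cdot e$ for $e\in E_j$;
- the overwritten components.

The $D_j$ are orthonormal. By (1) and (7), $A_i^*A_j=\delta_{ij}I+O(1/n)$ in operator norm. The range of $A_i$ is orthogonal to $\mathcal Y_j$ when $i\ge j$.

Now let $i<j$. A unit element of $\mathcal Y_j$ has the form $M\cdot x_j$, with $|M|\le\sqrt3$ and $\Pi_jM\Pi_j\perp V_j$. Since $M-\Pi_jM\Pi_j$ has rank at most two, $\langle D_i,M\rangle=O(n^{-1/2})$. By (1), $\|P_{\mathcal Y_j}A_i\|=O(n^{-1/2})$. The Gram operator $\Gamma$ of all measured blocks is therefore $I+O(n^{-1/2})$.

*Conditional laws.* Consider a new measured block $b$ and the previous measured blocks $p$. Let $\omega$ be the recorded values of $p$ minus the corresponding measurements of $\tau v^3$. Given $v$ and the past, the real noise in $b$ has mean $\Gamma_{bp}\Gamma_{pp}^{-1}\omega$ and covariance $\Sigma=\Gamma_{bb}-\Gamma_{bp}\Gamma_{pp}^{-1}\Gamma_{pb}$.

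The operator $\Gamma_{bp}$ vanishes on the earlier $\mathcal Y$ blocks. We have $|\omega|=O(n)$, and its part in the $u$ blocks has norm $O(\sqrt n)$. Hence the conditional mean has norm at most $|\Gamma_{bp}\omega|+O(1/n)|\omega|=O(1)$. Also $\Sigma-I$ has rank $O(n)$ and norm $O(1/n)$.

The real and ideal signals agree on $\mathcal Y_j$. For $u_j$ they differ by $(\sqrt3\tau\langle D_j,v^2\rangle-c_j)\Pi_jv$, whose norm divided by $n^{1/4}$ is $\approx0$ by (7). On an overwritten block, the squared difference of means is $3\tau^2\langle x_j,v\rangle^2|P_{V_j}v^2|^2=O(1)$. By (4), every block has $r_s/\sqrt n\approx0$ in the ideal experiment.

*Transfer.* We induct over the bounded number of blocks. Suppose rare events transfer up to block $s-1$. Then $(r_1+\dots+r_s)/\sqrt n\approx0$ also in the real experiment. If an event determined by the first $s$ blocks has ideal probability at most $e^{-c\sqrt n}$, the first inequality of Lemma 3 with $\rho=c\sqrt n/2$ shows that it is rare in the real experiment.

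*The measured space.* The tensors $A_ix_j$ with $i<j\le k$ lie in $\mathrm{Sym}^3(E_k)^\perp$. Since $\Gamma$ is invertible, they are linearly independent modulo $\bigoplus_j\mathcal Y_j$. Their number is $\sum_j\dim V_j$, the codimension of $\bigoplus_j\mathcal Y_j$ in $\mathrm{Sym}^3(E_k)^\perp$. So all of $\mathrm{Sym}^3(E_k)^\perp$ is measured. The ranges of the $A_i$ project onto $V_k\cdot E_k$ in $\mathrm{Sym}^3(E_k)$. ∎

**Proof of Theorem 3.1.** Item 2 follows from Lemmas 4 and 5.

For item 1, take the first $k$ with $\ell_k\ge1$. Each $\ell_j$, $j\ge1$, is strictly increasing in $\kappa$, so equality occurs for only countably many $\kappa$. The algorithm can lower $\kappa$ slightly by adding its own Gaussian tensor and rescaling. We may therefore assume $\ell_k>1$.

For $\ell>1$, the top eigenvalue of $X_\ell$ converges to $1+\ell$ [19], whereas $\|B_\ell\|\to2\sqrt\ell$. Fix a number strictly between these two limits at $\ell=\ell_k$. By Gaussian concentration and Lemmas 4 and 5, outside a rare event the top eigenvalue of $H_k$ exceeds this number by a constant. Moreover, every unit $y$ whose Rayleigh quotient exceeds it has $\langle y,v\rangle^2=\Omega(1)$. Shifted power iteration finds such a $y$ in $O(\log n)$ steps with probability $1-o(1)$. Output $T[y^2]/|T[y^2]|$ and apply (2).

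Each round uses at most three queries and $O(n^3)$ operations. ∎

### A.3 Omitted Proofs in Section 4

**Proof of Lemma 6.** Define
$$F_1=|P_{\mathcal V}(\xi^2-K)|,\qquad F_2=\sup_{|e|=1}|P_{\mathcal E}((\xi^2-K)\cdot e)|,\qquad F_3=|P_{\mathcal E}(\xi^3-3K\cdot\xi)|.$$
Write $\xi=\mu+\zeta$. For a symmetric matrix $M$ and a symmetric tensor $G$,
$$\mathbb E\langle M,\zeta^2-K\rangle^2\le2\Lambda^2|M|^2,\qquad\mathbb E\langle G,\zeta^3-3K\cdot\zeta\rangle^2\le6\Lambda^3|G|^2.$$
Sum these over orthonormal bases, and bound the operator norm in $F_2$ by the Frobenius norm for the term $\zeta^2-K$. Since $\mathbb E|\xi^2-\zeta^2|\le C\sqrt{td}$, we get $\mathbb EF_1,\mathbb EF_2\le C\sqrt{q+td}$. The expansion
$$\xi^3-3K\cdot\xi=\mu^3+3\mu^2\cdot\zeta+3(\zeta^2-K)\cdot\mu+(\zeta^3-3K\cdot\zeta)$$
similarly gives $\mathbb EF_3\le C\sqrt{t(q+td)}$.

For locally Lipschitz $F$, Pisier's inequality [20] gives $\|F-\mathbb EF\|_{L^t}\le C\sqrt{\Lambda t}\,\|\,|\nabla F|\,\|_{L^t}$. We have $|\nabla F_1|,|\nabla F_2|\le2|\xi|$ and $\|\,|\xi|\,\|_{L^t}\le C\sqrt d$. So $\|F_1\|_{L^t},\|F_2\|_{L^t}\le C\sqrt{q+td}$. Next, $|\nabla F_3|\le3F_2$ gives $\|F_3\|_{L^t}\le C\sqrt{t(q+td)}$. Markov's inequality finishes the proof. ∎

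**Proof of Theorem 4.1.** Fix the algorithm's coins and count its output as one more slice query. We choose a small constant $\Delta<\varepsilon/2$, then a small $\eta\le\Delta$, and then a large $k$. Put
$$t=\Delta J,\qquad\bar\ell=\ell_*+\Delta.$$
In all cases $J=\Omega(\sqrt n)$ and $J=o(n)$. Constants $C$ below do not depend on $\Delta,\eta,k$.

**Step 1: The remaining observations.** Reveal the record of $k$ rounds of Algorithm 1, using the adapted version in (a) and the isotropic version in (b). In (c), take $k=0$ and reveal nothing. Put
$$E=E_k,\quad d=n-k,\quad w=\Pi_kv/|\Pi_kv|,\quad\tau'=\tau|\Pi_kv|^3,\quad\mathcal M_0=V_k\cdot E.$$
By Lemma 5, outside a rare event the unexplored space is $\mathrm{Sym}^3(E)\ominus\mathcal M_0$. There the tensor is the projection of $\tau'w^3$ plus fresh noise.

We may assume that all further measurements lie in $\mathrm{Sym}^3(E)$ and that the slice directions $e_1,e_2,\dots\in E$ are orthonormal. Let $F_j=E\cap\{e_1,\dots,e_j\}^\perp$. The new part of slice $j$ consists of $\mathcal X_j=\mathrm{Sym}^2(F_j)\cdot e_j$ and at most $n$ further measurements. We count these, and a basis of $\mathcal M_0$, among the linear measurements. Their number is still $q=o(nJ)$.

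Let $\mathcal X_j^\circ$ be the subspace of $\mathcal X_j$ orthogonal to all earlier linear measurements. It is orthogonal to everything measured before. Its complement in $\mathcal X_j$ is $\mathcal V_j\cdot e_j$ for some $\mathcal V_j\subset\mathrm{Sym}^2(F_j)$ of dimension at most $q$. At any time the measured space is $\bigoplus_j\mathcal X_j^\circ\oplus\mathcal M$, where
$$\mathcal M=\bigoplus_j\mathcal V_j\cdot e_j\ \oplus\ \mathcal E,\qquad\dim\mathcal E\le q.\tag{8}$$
Here $\mathcal E$ is the span of the linear measurements after projecting out all the $\mathcal X_j$. The space $\mathcal M$ contains $\mathcal M_0$ and increases with time.

The interaction thus consists of observations in the spaces $\mathcal X_j^\circ$, together with scalar observations along an adaptively chosen orthonormal basis $(G_s)$ of $\mathcal M\ominus\mathcal M_0$. All have fresh standard noise. The first kind are projections of
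$$\sqrt3\,\tau'\langle e_j,w\rangle\,w^2+\text{a standard Gaussian in }\mathrm{Sym}^2(E).\tag{9}$$

Let $\xi=\varrho w$, where $\varrho$ is an independent $\chi_d$ variable conditioned on $|\varrho^2-d|\le n^{-2}$. Call the set of possible $\xi$ the *shell*. In (9), replace $\langle e_j,w\rangle$ by $\langle e_j,\xi\rangle/\sqrt d$. The total squared change of means is $o(1)$, so the law changes by $o(1)$ in total variation.

Say that the run *escapes* if it selects a direction $e_j$ with $\sum_{i\le j}\langle e_i,\xi\rangle^2>t$. In that case we halt it before answering. Without escape,
$$\langle\hat v,v\rangle^2\le|v-\Pi_kv|^2+(1+o(1))t/n,$$
and $\frac nJ|v-\Pi_kv|^2\approx\ell_k\le\ell_*$. It therefore suffices to show that escape is rare.

The conditional probability of escape is a function of $v$ and the record. By Markov's inequality and Lemma 5, it is enough to prove rarity when the record is ideal. We assume this from now on.

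**Step 2: The law of $w$ given the vector record.** Condition on the vector record and on $a=v-\Pi_kv$. Since $P_{\mathcal Z_k}v^3=a^3+3a^2\cdot\Pi_kv$, the log likelihood depends on $w$ only through
$$\Big\langle3\tau T'[a^2]+\sum_{j<k}c_ju_j,\ \Pi_kv\Big\rangle.$$
For $j<k$ we have $\Pi_kz_j=0$. Summing these identities gives $\sum_jc_j\Pi_ku_j=-3\tau\Pi_kT'[m_{k-1}^2]$. So, relative to the uniform law, $w$ has density proportional to $e^{\langle h_0,w\rangle}$, where
$$h_0=3\tau|\Pi_kv|\;\Pi_kT'[a^2-m_{k-1}^2].$$
The normalizing constant is at least one, by Jensen's inequality.

The matrix $a^2-m_{k-1}^2$ has rank at most two and is supported on $E^\perp$. By (2) and Lemma 4, outside a rare event,
$$|h_0|^2/d\le C\tau^2|a^2-m_{k-1}^2|^2\le C(\ell_k^2-\ell_{k-1}^2)J.$$
For large $k$ this is at most $\eta J/4$. Then
$$\Pr[\langle h_0,w\rangle>\eta J]\le e^{-\eta J+2|h_0|^2/d}\le e^{-\eta J/2}.\tag{10}$$
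In case (c), $h_0=0$.

**Step 3: One matrix process supplies all slices.** Given $\xi$, draw the path $X=(X_\ell)_{\ell\le\bar\ell}$ of (3) on $E$. An increment of length $2\lambda^2/d$ can be rescaled to $\lambda w^2$ plus a standard Gaussian.

We use successive increments first for the $k$ matrices $\sqrt3\,\Pi_kT'[x_i]\Pi_k$, which complete the record, and then for the matrices (9). Lemma 4 and the strong Markov property show that this gives the correct law. The first $k$ lengths are $\approx\ell_i-\ell_{i-1}$. The others sum to at most $\Delta n^2/d^2$, by the halting rule. The path is long enough outside a rare event, because $\ell_k<\ell_*$ in (a) and (b), and $d=n$ in (c).

Let $R=R(\bar\ell)$. Define a matrix $D$ and a number $\beta$ as follows:

- In (a), $D=R-\Pi_kR_{k-1}\Pi_k$ and $\beta=(1-\bar\ell)^{-1}-(1-\ell_*)^{-1}+\Delta^2$.
- In (b), $D=0$ and $\beta=0$.
- In (c), $D=R$ and $\beta=2$.

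In (a), the comparison of resolvents used for Lemma 5 gives $|D|^2/d\approx(1-\bar\ell)^{-1}-(1-\ell_{k-1})^{-1}$ and $\|D\|=O(1)$. By Lemma 2, for large $k$ the following hold in all cases outside a rare event:
$$\begin{gathered}\tfrac15I\preceq R\preceq\Lambda I,\qquad|\operatorname{tr}R-d|\le\eta d,\qquad\operatorname{tr}R^2\le\big((1-\bar\ell)^{-1}+\eta\big)d,\\ \log\det R+\bar\ell d/2\le\eta J,\qquad|D|^2+2\|D\|^2\le\beta d.\end{gathered}\tag{11}$$
Here $\Lambda\ge1$ depends only on $\ell_*$. Given our conditioning, (11) is a property of $X$ alone. Let $\mathcal G$ be the event that (11) holds and $\langle h_0,w\rangle\le\eta J$. By (10), its complement is rare.

Put $b=3\tau^2\beta/d$. Then
$$\frac b{(1-\bar\ell)t}=(1+o(1))\frac{\kappa\beta}{\Delta(1-\bar\ell)}\le\theta^3\tag{12}$$
for some $\theta<1$ that does not depend on the small constant $\Delta$. In (a), this follows from (6), because $\beta/\Delta\to(1-\ell_*)^{-2}$ as $\Delta\to0$. In (b), $\beta=0$. In (c), $\kappa\to0$.

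**Step 4: Linearizing the scalar observations.** Let $\mathbb P$ be the experiment just described, with $Z_0=(\xi,X)$. On $\mathcal G$, define $\mathbb Q$ by replacing each scalar mean $\tau'\langle G_s,w^3\rangle$ by
$$\langle\gamma_s,w\rangle:=\frac{3\tau'}d\langle G_s,D\cdot w\rangle.$$
Off $\mathcal G$ we change nothing. Slices are read from $X$ by the same rule in both experiments. On $\mathcal G$, the cost in Lemma 3 is
$$\mathcal R=\tau'^2\,\big|P_{\mathcal M\ominus\mathcal M_0}\big(w^3-\tfrac3dD\cdot w\big)\big|^2.\tag{13}$$

Bessel's inequality, (1) and (11) give $\sum_s\gamma_s\gamma_s^\top\preceq bI$. This allows all scalar observations under $\mathbb Q$ to be generated from one vector $h=bw+\sqrt b\,g$, where $g$ is standard Gaussian. Start with $(h',S)=(h,bI)$. For the next vector $\gamma$ we have $\gamma\gamma^\top\preceq S$. Return
$$y=\gamma^\top S^+h'+\sqrt{1-\gamma^\top S^+\gamma}\;\zeta,$$
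where $S^+$ is the pseudoinverse and $\zeta$ is a fresh standard normal. Then update $(h',S)$ to $(h'-y\gamma,\ S-\gamma\gamma^\top)$.

To check this, suppose that $h'\sim\mathcal N(Sw,S)$ given $Z_0$ and the past. Then $y\sim\mathcal N(\langle\gamma,w\rangle,1)$ and $\operatorname{Cov}(h',y)=\gamma$. So the updated vector is independent of $y$ and again has the required law.

Consequently, **once $X$, $h$ and the auxiliary normals are fixed, the run under $\mathbb Q$ depends on $\xi$ only through the linear forms $\langle e_j,\xi\rangle$.**

**Step 5: Comparison with a Gaussian signal.** Put $\mu=Rh/\sqrt d$. We have $b\le t=o(d)$. By (11), (12) and Gaussian concentration, for small $\eta$, with conditional probability $1-e^{-\Omega(n)}$,
$$|\mu|\le\theta\sqrt t,\qquad h^\top Rh/d\le b+\eta J.\tag{14}$$
Relative to their law with no signal, $(X,h)$ have likelihood
$$L=\exp\big(\tfrac d2w^\top X_{\bar\ell}\,w-\tfrac{d\bar\ell}4+\langle h,w\rangle-\tfrac b2\big).$$
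Let $\varphi_{\mu,R}$ denote the Gaussian density. The shell has standard Gaussian measure at least $n^{-3}$. So, where $\langle h_0,w\rangle\le\eta J$, the density of $\xi$ is at most $n^3e^{\eta J}\varphi_{0,I}$. On the shell, completing the square gives
$$\varphi_{0,I}(\xi)\,L=\varphi_{\mu,R}(\xi)\exp\Big(\tfrac12\log\det R+\tfrac{d\bar\ell}4+\tfrac{h^\top Rh}{2d}-\tfrac b2+O(1)\Big).$$
Hence, on $\mathcal G$ and (14), the joint density of $(\xi,X,h)$ is at most $e^{3\eta J}\varphi_{\mu,R}(\xi)$. This density is taken with respect to Lebesgue measure times the no-signal law of $(X,h)$.

At the cost of the factor $e^{3\eta J}$, we may therefore fix the auxiliary normals and any $(X,h)$ satisfying (11) and (14), and draw $\xi\sim\mathcal N(\mu,R)$. We need only bound events inside the shell.

**Step 6: The Gaussian run does not escape.** The run now observes at most $N$ adaptively chosen linear forms of a Gaussian vector. When it ends, the conditional law of $\xi$ is $\mathcal N(\mu',K)$, where
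$$K\preceq R,\qquad\operatorname{rank}(R-K)\le N,\qquad Ke_j=0,\qquad\langle e_j,\xi\rangle=\langle e_j,\mu'\rangle.$$
Moreover, $|R^{-1/2}(\mu'-\mu)|^2$ is stochastically dominated by $\chi_N^2$. Set $c_*=(1-\theta)^2/(4\Lambda)$. Since $N=o(t)$ and $|\mu|\le\theta\sqrt t$, we have $|\mu'|^2\le t$ except with probability $e^{-c_*t}$. On this event Bessel's inequality rules out escape.

We bound $\mathcal R$ on the same event. Given the run, the spaces in (8) are fixed. Because $Ke_j=0$, identity (1) gives
$$\langle\xi^3-3K\cdot\xi,\ M\cdot e_j\rangle=\langle e_j,\xi\rangle\,\langle\xi^2-K,M\rangle.$$
Apply Lemma 6 to $\mathcal E$ and to each $\mathcal V_j$, and use $\sum_j\langle e_j,\xi\rangle^2\le t$. Except with probability $(N+1)e^{-t}$,
$$|P_{\mathcal M}(\xi^3-3K\cdot\xi)|^2\le Ct(q+td).$$
On the shell, $|(R-K)\cdot\xi|^2\le CNd$, and replacing $\xi$ by $\sqrt d\,w$ changes these tensors by $o(1)$. Since $\tau^2/d^3\le1/(dJ)$,
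$$\tau^2\big|P_{\mathcal M}\big(w^3-\tfrac3dR\cdot w\big)\big|^2\le C\,\frac{t(q+td)+Nd}{dJ}\le(C\Delta+o(1))\,t.\tag{15}$$
In (a) and (c), $(R-D)\cdot w\in\mathcal M_0$, so (15) bounds (13).

In (b) we must also bound the projection of $\frac{3\tau}dR\cdot w$ onto $\mathcal M\ominus\mathcal M_0$. Since $I\cdot w\in\mathcal M_0$, we may replace $R$ by $Z=R-I$. Let $F$ be the last of the spaces $F_j$. The measured space lies in $\mathrm{Sym}^3(F)^\perp\oplus P_F\cdot F$. The component of $Z\cdot w$ in the first summand has norm at most
$$|Z|\,|w-P_Fw|+|Z-P_FZP_F|\le C(\sqrt t+\sqrt N).$$
By (1), its component in the second has norm at most $C(|\operatorname{tr}P_FZ|+1)/\sqrt d\le C\eta\sqrt d$. The added cost is at most $C(t+\eta^2d)/J$. This is at most $C\Delta t$ for large $n$, because $d\le J^2$ and $\eta\le\Delta$.

Thus $\mathcal R\le C\Delta t$ in every case.

**Step 7: Conclusion.** Take $\Delta$ small enough that $C\Delta\le c_*/4$, take $\eta\le c_*\Delta/20$, and put $\rho=c_*t/4$. Let $\mathcal A$ be the event that $\mathcal G$ holds and the run escapes. Steps 5 and 6 give
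$$\mathbb Q(\mathcal A\text{ or }\mathcal R>\rho)\le e^{-\Omega(n)}+e^{3\eta J}\big(e^{-c_*t}+(N+1)e^{-t}\big)\le e^{-c_*t/2}.$$
By Lemma 3, $\mathbb P(\mathcal A)\le e^{-c_*t/8}$. The complement of $\mathcal G$ is rare and $t=\Omega(\sqrt n)$, so escape is rare. ∎

**Proof of Theorem 4.2.** Suppose $o(J)$ queries succeed along a sequence of dimensions. Pass to a subsequence on which $\tau/n^{3/4}$ converges. If the limit is zero, Lemma 1 and Theorem 4.1(c) give a contradiction. Otherwise $J\asymp\sqrt n$. By adding its own noise, the algorithm then also succeeds at $\alpha=\alpha_*-\varepsilon$, or at $6^{-1/2}-\varepsilon$ for isotropic queries. This contradicts Theorem 4.1(a) or (b).

For the upper bound, query the slices along an orthonormal basis of a random subspace $S$ of dimension $\lceil C_1J\rceil$. With probability $1-o(1)$, $\tau|P_Sv|\ge\sqrt{C_1n/12}$. Maximize $\langle T,y^2\cdot x\rangle$ over unit vectors $x\in S$ and $y\in\mathbb R^n$. For large $C_1$, (2) forces $\langle y,v\rangle^2\ge1/2$. One more query gives $T[y^2]$, whose direction has correlation $1-o(1)$ with $v$. ∎
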